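# Iteration Lower Bounds for the Regularized Self-Consistent Field Method with Exact Hessian in Cells with Vacuum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized self-consistent field (SCF) method of Wen, Milzarek, Ulbrich and Zhang uses the exact Hessian of the Kohn-Sham energy to accelerate convergence. We show that this Hessian forces the iteration count to grow with the size of the cell, because the linearized density in the subproblem is not neutral. The results concern periodic grids of fixed mesh width, bounded short-range potentials, and local exchange-correlation functionals satisfying a mild growth condition.

For any fixed slab in a cell of length $\ell$, started from localized orbitals with residual bounded away from zero, the method needs $\Omega(\ell^{1/3})$ iterations to halve the residual. This holds for all regularization parameters and all subproblem solvers that achieve a fixed fraction of Cauchy decrease. A standard parameter update attains the bound. With that update, a finite-range Hamiltonian and a bounded number of inner gradient steps, the count is bounded independently of $\ell$ if the extra Hessian term is dropped, or is projected in a way that keeps second-order accuracy.

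We also consider $p$ electrons on $n$ grid points, with half of the cell vacuum and a bounded initial potential. Any iteration that increases neither the energy nor the exact-Hessian model needs $\Omega((p\ell^2/n)^{1/4})$ steps to lower the energy per electron by a fixed amount. The exponent $1/4$ is optimal for this class of iterations.

**Key words.** Kohn-Sham energy, Regularized SCF, Orthogonality constraints, Iteration complexity, Lower bounds

**AMS subject classifications.** 65K10, 65F15, 90C26, 90C60

## 1. Introduction

Surfaces, clusters and molecules are routinely simulated by placing them in a periodic cell and filling the rest with vacuum. An algorithm for the resulting Kohn-Sham (KS) problem should need a number of iterations that does not grow with the cell. Simple mixing schemes for the SCF iteration can violate this requirement, since the Coulomb kernel is large at long wavelengths. The usual remedy is a preconditioner that approximates Newton's method [6, 7, 8]. One might therefore expect a method with the exact Hessian to be free of the difficulty.

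Wen, Milzarek, Ulbrich and Zhang [11] proposed such a method. Its subproblem minimizes a regularized Euclidean Taylor model of the energy and retains the orthogonality constraints. They proved global convergence to stationarity and observed superlinear convergence on most of their test problems. Hu, Milzarek, Wen and Yuan [5] extended the approach to general manifolds, and Hu, Jiang, Lin, Wen and Yuan [4] developed structured quasi-Newton versions. Both papers prove superlinear convergence under nondegeneracy assumptions. These analyses treat one fixed problem. The classical slow examples for Newton-type methods [1] concern the dependence on the tolerance and use specially constructed functions. We know of no earlier lower bound for the exact-Hessian subproblem in terms of the size of the system.

In this paper we prove such bounds. They hold for every instance satisfying our assumptions, so the slowdown is not merely a worst case. For a fixed slab with a localized starting point, we show that the method of [11] needs order $\ell^{1/3}$ iterations in a cell of length $\ell$, and that this order is attained. Under locality assumptions on the Hamiltonian and the inner solver, the version without the extra Hessian term needs a number of iterations bounded independently of $\ell$. So does a projected version that is still accurate to second order. A second lower bound allows the number of electrons to grow and uses only the monotonicity of the iteration. It therefore also applies to the method of [5] with the exact Hessian.

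The cause is that a feasible step $S$ gives the linearized density the net charge $-\|S\|_F^2$, and the model pays the Coulomb energy of this charge. Two familiar phenomena are related. The curvature of the constraints can spoil a good step, as in the Maratos effect [10], and the energy of a charged slab grows with the width of the vacuum [9]. The main difficulty is to rule out that a solver compensates the spurious charge by moving real charge into the vacuum.

Section 2 describes the problem, the algorithm and the charge defect. Section 3 proves the bound for monotone iterations and shows that it is sharp. Section 4 determines the complexity for slabs.

**1.1. Notation.** We write $\langle X,Y\rangle=\mathrm{tr}(X^*Y)$. The vector of all ones is $e$, the unit vectors are $e_i$, and a real vector $a$ is *neutral* if $e^\top a=0$. For $S\in\mathbb C^{n\times p}$ we set $\rho(S)=\mathrm{diag}(SS^*)$. A matrix $X$ is *feasible* if $X^*X=I$, in which case $0\le\rho_i(X)\le1$.

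The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the constant $\kappa$ in our assumptions and, in section 4, on the fixed parameters of the algorithm. In the lower bounds they do not depend on the regularization parameters.

## 2. Background and Motivation

**2.1. The Kohn-Sham Energy.** Consider a periodic $n_1\times n_2\times\ell$ grid with unit mesh width, $\ell\ge2$ and $n=n_1n_2\ell$ points. Point $i$ lies in layer $z_i\in\{0,\dots,\ell-1\}$, at distance $d_i=\min\{z_i,\ell-z_i\}$ from layer $0$. Let $L$ be either the finite difference or the Fourier discretization of $-\Delta$. Its symbol on $(-\pi,\pi]^3$ is $\sum_j4\sin^2(\xi_j/2)$ or $|\xi|^2$, respectively. Put $\|a\|_\dagger=(a^\top L^\dagger a)^{1/2}$. The Cauchy-Schwarz inequality gives

$$|a^\top b|\le(a^\top La)^{1/2}\|b\|_\dagger\quad\text{if } a \text{ or } b \text{ is neutral}.\tag{2.1}$$

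We minimize, over feasible $X$,

$$E(X)=\tfrac12\mathrm{tr}(X^*TX)+\tfrac14\|\rho(X)-\mu\|_\dagger^2+\tfrac12\sum_if(\rho_i(X)).$$

Up to a constant, this is the energy (2.1) of [11]. We have written the long-range part of the ionic potential as $-L^\dagger\mu$, where $\mu$ is the ionic charge. The Hermitian matrix $T$ collects the kinetic term $\frac12L$, the short-range potential and the nonlocal projectors.

ASSUMPTION 2.1. *We have $\mu\ge0$, $e^\top\mu=p$ and $\|T\|_2\le\kappa$. The function $f\in C^1[0,1]\cap C^2(0,1]$ satisfies $f(0)=0$, $|f'(t)|\le\kappa$ and $|tf''(t)|\le\kappa$.*

This assumption is in force throughout. It admits the Dirac exchange energy, a multiple of $-t^{4/3}$. The electrostatic potential, the Hamiltonian and the residual are

$$v(X)=L^\dagger(\rho(X)-\mu),\qquad H(X)=T+\mathrm{diag}\big(v(X)+f'(\rho(X))\big),\qquad G(X)=H(X)X-X\Lambda(X),$$

where $\Lambda(X)=X^*H(X)X$. At an iterate $X_k$ we write $H_k$, $G_k$ and $g_k=\|G_k\|_F$.

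**2.2. The Regularized SCF Method.** Let $S=Z-X_k$, and define

$$q_k(Z)=\tfrac12\mathrm{tr}(Z^*H_kZ-X_k^*H_kX_k),\qquad\dot\rho(S)=2\Re\,\mathrm{diag}(SX_k^*).$$

For $\nu\in\{2,3\}$ and $\tau_k>0$, the models of [11] are

$$m_k^L(Z)=q_k(Z)+\frac{\tau_k}{\nu}\|S\|_F^\nu,\qquad m_k^N(Z)=m_k^L(Z)+\tfrac14\dot\rho(S)^\top(L^\dagger+B_k)\dot\rho(S).$$

The exact Hessian corresponds to $B_k=\mathrm{diag}(f''(\rho(X_k)))$, with zero entries where the density vanishes. We also allow any real symmetric $B_k$ with $\|B_k\|_2\le\kappa$, which covers the quasi-Newton model of [11] with bounded updates. Since

$$|\dot\rho_i(S)|\le2\sqrt{\rho_i(X_k)\rho_i(S)},\tag{2.2}$$

we have in both cases

$$\tfrac14|\dot\rho(S)^\top B_k\dot\rho(S)|\le\kappa\|S\|_F^2.\tag{2.3}$$

Fix $\alpha,\beta,\gamma\in(0,1)$, $0<\eta_1\le\eta_2<1$ and $1<\gamma_1\le\gamma_2$. The following is Algorithm 2 of [11], for a chosen model $m_k$.

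**Algorithm 1.** While $g_k>0$, perform these steps.

- **S1.** Let $W_k=G_kX_k^*-X_kG_k^*$ and $Y(\sigma)=(I+\frac\sigma2W_k)^{-1}(I-\frac\sigma2W_k)X_k$. Let $\sigma^c$ be the largest $\sigma\in\{1,\beta,\beta^2,\dots\}$ with $m_k(Y(\sigma))\le-\gamma\sigma g_k^2$. Choose any feasible $Z_k$ with $m_k(Z_k)\le\alpha\,m_k(Y(\sigma^c))$.
- **S2.** Form the ratio $(E(Z_k)-E(X_k))/m_k(Z_k)$. The iteration is *successful* if the ratio is at least $\eta_1$, and *very successful* if it exceeds $\eta_2$. Set $X_{k+1}=Z_k$ after a success and $X_{k+1}=X_k$ otherwise.
- **S3.** Choose $\tau_{k+1}$ in $(0,\tau_k]$ after a very successful iteration, in $[\tau_k,\gamma_1\tau_k]$ after any other successful one, and in $[\gamma_1\tau_k,\gamma_2\tau_k]$ otherwise.

In stating S1 we used $\|W_k\|_F^2=2g_k^2$. Both the Cauchy point $Y(\sigma^c)$ and a global minimizer of the subproblem are admissible choices of $Z_k$.

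**2.3. Our Motivation.** The next lemma compares the density seen by the model with the true one.

LEMMA 2.2. *Let $X_k$ and $Z$ be feasible, $s=\|S\|_F$ and $\delta\rho=\rho(Z)-\rho(X_k)$. Then*

$$\dot\rho(S)=\delta\rho-\rho(S),\qquad e^\top\dot\rho(S)=-s^2,\tag{2.4}$$

$$q_k(Z)=\Re\langle G_k,S\rangle+\tfrac12\langle S,H_kS-S\Lambda(X_k)\rangle,\tag{2.5}$$

$$\big|E(Z)-E(X_k)-q_k(Z)-\tfrac14\|\delta\rho\|_\dagger^2\big|\le5\kappa s^2.\tag{2.6}$$

*Proof.* Expanding $ZZ^*$ gives (2.4), because $\delta\rho$ is neutral. Identity (2.5) follows from $X_k^*S+S^*X_k=-S^*S$.

The expression inside the absolute value in (2.6) is half the sum of the remainders $f(b)-f(a)-f'(a)(b-a)$, where $a=\rho_i(X_k)$ and $b=\rho_i(Z)$. If $b\ge4a$, the remainder has modulus at most $2\kappa(b-a)\le6\kappa(\sqrt b-\sqrt a)^2$. Otherwise its modulus is at most

$$\kappa\big(b\log(b/a)-b+a\big)\le\kappa(b-a)^2/a\le9\kappa(\sqrt b-\sqrt a)^2.$$

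Finally, $(\sqrt b-\sqrt a)^2\le\rho_i(S)$. ∎

By (2.4), the model $m_k^N$ contains the Coulomb energy of a net charge $-s^2$. This acts as a quartic penalty on the step, and no choice of $\tau_k>0$ removes it. The charge can be removed by the horizontal projection known from Grassmann methods [3]. With $S_\perp=(I-X_kX_k^*)S$, define

$$m_k^P(Z)=m_k^L(Z)+\tfrac14\dot\rho(S_\perp)^\top(L^\dagger+B_k)\dot\rho(S_\perp).$$

The added term is still quadratic in $Z$, and $\dot\rho(S_\perp)$ is neutral. For feasible $Z$ we have $\dot\rho(S)-\dot\rho(S_\perp)=-\mathrm{diag}(X_kS^*SX_k^*)$. Hence $m_k^P-m_k^N=O(s^3)$ for fixed $X_k$ and $B_k$, and the two models have the same Riemannian gradient and Hessian at $X_k$.

## 3. Lower Bounds for Monotone Iterations

We call a feasible sequence *monotone* if

$$m_k^N(X_{k+1})\le0\quad\text{and}\quad E(X_{k+1})\le E(X_k)\qquad\text{for all }k.$$

Algorithm 1 with $m_k^N$ produces such sequences. Let $\mathcal L$ be the set of feasible $X$ with $E(X)\le E(X_0)$.

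**3.1. The Lower Bound.**

LEMMA 3.1. *If $\|v(X_0)\|_\infty\le\kappa$, then all $X\in\mathcal L$ satisfy $\|\rho(X)-\mu\|_\dagger^2\le10\kappa p$ and $E(X_0)-E(X)\le3\kappa p$.*

*Proof.* Every feasible $X$ satisfies $|E(X)-\frac14\|\rho(X)-\mu\|_\dagger^2|\le\kappa p$. Moreover, $\|\rho(X_0)-\mu\|_\dagger^2=v(X_0)^\top(\rho(X_0)-\mu)\le2\kappa p$. Both claims follow. ∎

THEOREM 3.2. *Suppose that $\mu_i=0$ whenever $d_i>\ell/4$, that $\|v(X_0)\|_\infty\le\kappa$, and that $\Gamma:=p\ell^2/n\ge1$. Let $X_0,\dots,X_K$ be monotone with $E(X_K)\le E(X_0)-\delta p$ for some $\delta>0$. Then*

$$K\ge c\,\delta\,\Gamma^{1/4}.\tag{3.1}$$

*If in addition $\|v(X_k)\|_\infty\le\kappa$ for all $k\le K$, then*

$$K\ge c\,\delta\,\Gamma^{1/3}.\tag{3.2}$$

*Proof.* Fix a smooth 1-periodic function that vanishes on $[-\frac14,\frac14]$ and is positive on $(\frac14,\frac34)$. Sample it at the points $z_i/\ell$ and rescale, to obtain $\psi\ge0$ with $e^\top\psi=n$ and $\psi^\top\mu=0$. The scaling factor is bounded. The mode $\exp(2\pi\mathrm ijz/\ell)$ is an eigenvector of $L$ with eigenvalue at most $(2\pi j/\ell)^2$, so expansion in a Fourier series gives $\|L\psi\|_\infty\le C/\ell^2$. Therefore

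$$\psi^\top L\psi\le Cp/\Gamma,\qquad\|L\psi\|_1\le Cp/\Gamma.\tag{3.3}$$

Consider one step, with $Z=X_{k+1}$. Monotonicity, (2.3) and (2.6) give

$$\tfrac14\|\dot\rho(S)\|_\dagger^2\le-q_k(Z)+\kappa s^2,\qquad\tfrac14\|\delta\rho\|_\dagger^2\le-q_k(Z)+5\kappa s^2.$$

By (2.4), it follows that

$$\|\rho(S)\|_\dagger^2\le-16q_k(Z)+48\kappa s^2.\tag{3.4}$$

Write $s^2=(e-\psi)^\top\rho(S)+\psi^\top\rho(S)$. The vector $e-\psi$ is neutral and $\rho(S)\le2\rho(X_k)+2\rho(Z)$. Thus (2.1) and (3.3) yield

$$s^2\le C\sqrt{p/\Gamma}\,\|\rho(S)\|_\dagger+2\psi^\top(\rho(X_k)-\mu)+2\psi^\top(\rho(Z)-\mu).\tag{3.5}$$

Lemma 3.1, (2.6) and $s^2\le4p$ imply $|q_k(Z)|\le Cp$, so $\|\rho(S)\|_\dagger\le C\sqrt p$ by (3.4). The last two terms of (3.5) are at most $Cp\,\Gamma^{-1/2}$, by (2.1) and Lemma 3.1. Every step therefore satisfies

$$s\le C\sqrt p\,\Gamma^{-1/4}.$$

Whenever $\|v(X_k)\|_\infty\le\kappa$, we have $\|H_k\|_2\le3\kappa$. For all feasible $Z$ this gives

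$$|q_k(Z)|=\tfrac12|\Re\langle H_k(X_k+Z),S\rangle|\le3\kappa\sqrt p\,s.\tag{3.6}$$

Applying (2.6) and (3.6) with $k=0$ and $Z=X_K$, we obtain $\delta p\le13\kappa\sqrt p\,\|X_K-X_0\|_F$. The triangle inequality now proves (3.1).

Under the additional hypothesis, put $u=s/\sqrt p\le2$. Then (3.4) and (3.6) give $\|\rho(S)\|_\dagger^2\le Cpu$. Also, $\psi^\top(\rho(X)-\mu)=(L\psi)^\top v(X)\le Cp/\Gamma$ for every iterate $X$. Inequality (3.5) becomes $u^2\le C\sqrt{u/\Gamma}+C/\Gamma$. Hence $u\le C\Gamma^{-1/3}$, which proves (3.2). ∎

At fixed mean density $p/n$, the bound (3.1) grows like $\ell^{1/2}$. This is $p^{1/6}$ in cubic cells and $p^{1/2}$ in cells of fixed cross section. Restricting the orbitals to a subspace, for instance by a planewave cutoff, does not affect the theorem.

**3.2. Sharpness.** Both examples use finite differences and $f=0$. Then (2.6) holds with zero error, so

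$$m_k^N(Z)=E(Z)-E(X_k)+\tfrac14\|\dot\rho(S)\|_\dagger^2-\tfrac14\|\delta\rho\|_\dagger^2+\frac{\tau_k}{\nu}s^\nu.\tag{3.7}$$

We make this quantity negative for $\tau_k=0$. It then remains negative for small $\tau_k>0$. For adjacent grid points $i,j$, let

$$\phi_{ij}(\theta)=\big(\exp(-\mathrm i\theta)e_i+\exp(\mathrm i\theta)e_j\big)/\sqrt2 .$$

EXAMPLE 3.3. *The bound (3.2) is attained on a problem that plain SCF solves in one step.*

Let $n_1,n_2\le\ell$ and let $p/n$ be bounded below. Choose $p$ disjoint adjacent pairs $\{i,j\}$ within distance $\ell/4$ of layer $0$. Put $\mu=\frac12$ on these points and $T=-\frac12\sum(e_ie_j^\top+e_je_i^\top)$, summed over the pairs.

The matrix $X(\theta)$ with columns $\phi_{ij}(\theta)$ has density $\mu$, potential $v=0$ and energy $-\frac p4\cos2\theta$. Start at $X(\pi/4)$. The Hamiltonian is $T$, and its $p$ lowest eigenvectors span the range of the global minimizer $X(0)$. Plain SCF therefore needs one step, whereas monotone sequences obey Theorem 3.2.

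Now decrease $\theta$ by $u=\ell^{-2/3}$ per step within $[\pi/8,\pi/4]$. Then $\delta\rho=0$ and $\dot\rho(S)=-|\exp(\mathrm iu)-1|^2\mu$. Since $\|L^\dagger\|_2\le\ell^2/16$, the value (3.7) for $\tau_k=0$ is at most $-pu/3+p\ell^2u^4/128<0$. The energy per electron drops by a fixed amount in $O(\ell^{2/3})=O(\Gamma^{1/3})$ steps.

The next example takes longer steps by moving charge back and forth through the vacuum.

EXAMPLE 3.4. *The bound (3.1) is attained.*

Let $n_1=n_2=p=1$, so that $\Gamma=\ell$. Take $T=\frac12L$ and $\mu=\frac12(e_0+e_1)$. Let $\ell=4a-2$ be large and put $b=1-a$ modulo $\ell$. The points $a$ and $b$ are antipodal, and the reflection $z\mapsto1-z$ exchanges them and fixes $\mu$. On the cycle we have $L^\dagger_{ii}=(\ell^2-1)/(12\ell)$, and

$$\|y\|_\dagger\le\sqrt{\ell/12}\,\|y\|_1\ \text{ for all real }y,\qquad\|e_a-e_b\|_\dagger^2=\ell/4.\tag{3.8}$$

Let $\zeta\le\frac14$ be a small absolute constant. For $0\le k\le K=\lceil\ell^{1/4}\rceil$, set

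$$u_k=\zeta(k/\ell)^{1/3},\qquad\theta_k=\frac\pi4-\sum_{j\le k}u_j,\qquad X_k=\sqrt{1-5u_k^2}\,\phi_{01}(\theta_k)+y_k.$$

The vector $y_k$ is supported on $\{a,b\}$. Its entries have moduli $2u_k$ and $u_k$, and the two points exchange roles at each step. The entry whose modulus changes from $2u_{k-1}$ to $u_k$ keeps its phase. The other entry receives an increment perpendicular to it in the complex plane.

We have $v(X_0)=0$, $u_K=o(1)$ and $\sum_{k\le K}u_k=(\frac34+o(1))\zeta$ as $\ell\to\infty$. In particular, $\theta_k\in[\pi/8,\pi/4]$. By the reflection symmetry,

$$E(X_k)=\tfrac12-\tfrac14(1-5u_k^2)\cos2\theta_k+\lambda u_k^4,\qquad\lambda=\tfrac14\|4e_a+e_b-5\mu\|_\dagger^2\le3\ell.$$

Since $u_k^4-u_{k-1}^4\le\frac43\zeta^3u_k/\ell$, we obtain

$$E(X_k)-E(X_{k-1})\le-\tfrac14\big(\sqrt2\,u_k-5u_k^2\big)+4\zeta^3u_k\le-u_k/8.\tag{3.9}$$

It remains to check the model for the step from $X_{k-1}$ to $X_k$. We use $u_{k-1}=(1+O(1/k))u_k$; all implied constants below are absolute. On $\{a,b\}$, the entries of $\dot\rho(S)$ are $4u_{k-1}(u_k-2u_{k-1})$ and $0$. On $\{0,1\}$, its 1-norm is at most $(1+O(1/k))u_k^2$. Thus $\|\dot\rho(S)\|_1\le(5+O(1/k))u_k^2$. On the other hand, $\delta\rho=\pm3u_k^2(e_a-e_b)$ up to an error of 1-norm $O(u_k^2/k)$. By (3.8),

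$$\|\dot\rho(S)\|_\dagger\le\Big(\tfrac5{\sqrt{12}}+O(1/k)\Big)\sqrt\ell\,u_k^2,\qquad\|\delta\rho\|_\dagger\ge\Big(\tfrac32-O(1/k)\Big)\sqrt\ell\,u_k^2.$$

Because $5/\sqrt{12}<3/2$, the value (3.7) is negative for all $k$ beyond an absolute constant $k_0$. For $k\le k_0$, we have $\frac14\|\dot\rho(S)\|_\dagger^2\le C\zeta^3k_0u_k\le u_k/16$ when $\zeta$ is small, so it is again negative. The sequence is therefore monotone. By (3.9), it lowers the energy by at least $\zeta/16$ in $\lceil\ell^{1/4}\rceil$ steps.

## 4. Complexity Theory for Slabs

We now keep the physical system bounded and enlarge the vacuum. The Cauchy condition in S1 turns out to exclude the speedup of Example 3.4. Let $d_{ij}$ be the periodic distance between the layers of $i$ and $j$.

ASSUMPTION 4.1. *We have $p\le\kappa$ and $n_1n_2\le\kappa$. The charge $\mu$ and the rows of $X_0$ vanish where $d_i>\kappa$. Moreover, $\sum_j|T_{ij}|\sqrt{1+d_{ij}}\le\kappa$ for all $i$.*

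This assumption holds throughout the section. Its last condition allows the Fourier kinetic operator, whose entries are $O((1+d_{ij})^{-2})$. No spectral gap or nondegeneracy is assumed.

Vectors act on matrices by scaling the rows. If $D\ge0$ satisfies $|D_i-D_j|\le d_{ij}$, then the commutator of $\sqrt D$ and $T$ has entries bounded by $|T_{ij}|\sqrt{d_{ij}}$. The Schur test gives

$$\|\sqrt D\,TX\|_F\le\kappa\|\sqrt D\,X\|_F+\kappa\|X\|_F.\tag{4.1}$$

We measure the spread of the density by

$$\Phi(X)=\|\omega X\|_F^2\ge1,\qquad\text{where }\omega_i=\sqrt{1+d_i}.$$

**4.1. Electrostatic Estimates.** Define

$$M_{ij}=\frac{\min\{z_i,z_j\}\,(\ell-\max\{z_i,z_j\})}{n_1n_2\,\ell}.$$

This matrix averages over layers and applies the Dirichlet Green's function of the second difference on $\{0,\dots,\ell\}$. It is positive semidefinite, and $0\le M_{ij}\le\min\{d_i,d_j\}$.

LEMMA 4.2. *There is a matrix $F$ with $\|F\|_2\le C$ such that $L^\dagger a-(M+F)a$ is a multiple of $e$ for every neutral $a$. There is also a number $\chi\in[c\sqrt\ell,C\sqrt\ell]$ such that, for all real $a$,*

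$$\Big|\,\|a\|_\dagger-\chi|e^\top a|\,\Big|\le C\sum_i\omega_i|a_i|.\tag{4.2}$$

*Proof.* On vectors with zero layer averages, $M$ vanishes and $L^\dagger$ is bounded, because $n_1n_2\le\kappa$. Now let $a$ be neutral and constant on layers. Then $Ma$ solves the finite difference Poisson equation with right-hand side $a$ outside layer $0$. It also solves it on layer $0$, since both sides sum to zero. Passing to the Fourier discretization changes the inverse by the multiplier $\xi^{-2}-(4\sin^2(\xi/2))^{-1}$, which is bounded on $[-\pi,\pi]$. This proves the first claim.

For neutral $a$, it follows that $\|a\|_\dagger^2\le(\sum_i\sqrt{d_i}\,|a_i|)^2+C\|a\|_1^2$. For general $a$, apply this to $a-(e^\top a)e_o$, where $o$ is a point of layer $0$. This gives (4.2) with $\chi=\|e_o\|_\dagger$.

Finally, $n\chi^2$ is the sum of the reciprocals of the nonzero eigenvalues of $L$. The modes with nonzero transverse frequency contribute at most $Cn$. The others have eigenvalues comparable to $(j/\ell)^2$, $1\le|j|\le\ell/2$, and contribute an amount comparable to $\ell^2$. ∎

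Subtracting a multiple of the identity from $H(X)$ changes neither $G(X)$ nor the models at feasible points. By Lemma 4.2, we may therefore take

$$H(X)=T+\mathrm{diag}\big(\tilde v(X)+f'(\rho(X))\big),\qquad\tilde v(X)=(M+F)(\rho(X)-\mu).$$

LEMMA 4.3. *Let $X\in\mathcal L$ and $U=M\rho(X)$. Then $E(X_0)-E(X)\le C$, and $H(X)=T+\mathrm{diag}(U+b)$ with $\|b\|_\infty\le C$. Moreover,*

$$\|\Lambda(X)\|_2\le C,\qquad0\le U_i\le C\omega_i,\qquad\|H(X)\|_2+\|G(X)\|_F\le C\Phi(X).$$

*Proof.* The vectors $M\mu$, $M\rho(X_0)$ and $F(\rho(X)-\mu)$ have bounded entries. This bounds $b$. It also bounds $v(X_0)$, which has mean zero, so Lemma 3.1 applies with a larger constant. That lemma gives the energy bound and

$$U^\top\rho(X)\le\|\rho(X)-\mu\|_\dagger^2+C\le C.$$

The positive semidefinite matrix $X^*\mathrm{diag}(U)X$ has trace $U^\top\rho(X)$, which bounds $\Lambda(X)$. The Cauchy-Schwarz inequality for $M$ gives $U_i^2\le M_{ii}\,U^\top\rho(X)\le Cd_i$. The last claim follows from $U_i\le\Phi(X)$. ∎

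The next lemma is the central estimate. It says that charge far out in the vacuum forces a large residual. The proof is a weighted estimate of Agmon type.

LEMMA 4.4. *Let $X\in\mathcal L$ and $R\ge1$, and suppose that the rows of $G(X)$ vanish where $d_i>R$. Then*

$$\Phi(X)^3\le C\big(1+R\,\|G(X)\|_F^2\big).$$

*In particular, this always holds with $R=\ell$.*

*Proof.* Regard $U$ as a function of $z\in\{0,\dots,\ell\}$. It is concave and vanishes at both ends. Let $u=\max U$. If $z_i=\lfloor\ell/2\rfloor$, then $M_{ij}\ge d_j/(3n_1n_2)$ for all $j$. Hence $\Phi(X)\le C(1+u)$, and we may assume that $u$ exceeds a large constant.

By concavity, the set where $U>u/2$ has the form $z_-<z<z_+$ with integers $0\le z_-<z_+\le\ell$. Put $D(z)=\min\{z-z_-,z_+-z\}$ on this set and $D=0$ elsewhere, and write $D_i=D(z_i)$. Then $D_i\le d_i$ and $|D_i-D_j|\le d_{ij}$.

On $[z_-,z_+]$, the function $U$ is the affine interpolant of its end values plus the Dirichlet potential of the layer averages of $\rho(X)$. The end values are at most $u/2$, and the Green's function with source $z$ is at most $D(z)$. Therefore

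$$u/2\le\sum_iD_i\rho_i(X)=:N^2.$$

In particular, $N\ge1$. Multiply the identity

$$UX=G(X)+X\Lambda(X)-TX-bX$$

by $\sqrt D$ and take norms. Since $U>u/2$ on the support of $D$, Lemma 4.3 and (4.1) give

$$\tfrac12uN\le\sqrt R\,\|G(X)\|_F+CN.$$

For $u\ge4C$ we conclude that $u^3/32\le u^2N^2/16\le R\|G(X)\|_F^2$. ∎

**4.2. Analysis of the Models and the Cauchy Point.** All iterates of Algorithm 1 lie in $\mathcal L$. Write

$$\Phi_k=\Phi(X_k),\qquad r_k=(g_k/\tau_k)^{1/(\nu-1)},\qquad\widehat m_k(Z)=\Re\langle G_k,S\rangle+\frac{\tau_k}\nu s^\nu.$$

LEMMA 4.5. *For every feasible $Z$,*

$$|m_k^L(Z)-\widehat m_k(Z)|+|m_k^P(Z)-\widehat m_k(Z)|\le C\Phi_ks^2,\tag{4.3}$$

$$c\ell s^4-C\Phi_ks^2\le m_k^N(Z)-\widehat m_k(Z)\le C\ell s^4+C\Phi_ks^2.\tag{4.4}$$

*If $R\ge1$ and the rows of $S$ vanish where $d_i>R$, then*

$$E(Z)-E(X_k)\le\Re\langle G_k,S\rangle+C\Phi_ks^2+CRs^4.\tag{4.5}$$

*Proof.* By (2.5) and Lemma 4.3, $|q_k(Z)-\Re\langle G_k,S\rangle|\le C\Phi_ks^2$. By (2.2), $\sum_i\omega_i|\dot\rho_i(S)|\le2\sqrt{\Phi_k}\,s$, and the same bound holds for $S_\perp$. Hence (2.4) and (4.2) give

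$$\|\dot\rho(S_\perp)\|_\dagger\le C\sqrt{\Phi_k}\,s,\qquad\big|\,\|\dot\rho(S)\|_\dagger-\chi s^2\big|\le C\sqrt{\Phi_k}\,s,\qquad\|\delta\rho\|_\dagger\le C\big(\sqrt{\Phi_k}\,s+\sqrt R\,s^2\big).$$

The claims now follow from (2.3) and (2.6). ∎

LEMMA 4.6. *Let $R=\ell$ if the model is $m_k^N$, and let $R\ge1$ be arbitrary if it is $m_k^L$ or $m_k^P$. Then*

$$-m_k(Z_k)\ge c\,g_k\Delta_k,\qquad\text{where }\Delta_k=\min\big\{g_k/\Phi_k,\ (g_k/R)^{1/3},\ r_k\big\}.$$

*Proof.* Since $W_kX_k=G_k$, the step to $Y(\sigma)$ is $S=-\sigma(I+\frac\sigma2W_k)^{-1}G_k$. Put $t=\sigma g_k$. The matrix $W_k$ is skew-Hermitian with $\|W_k\|_2^2\le2g_k^2$. It follows that $s\le t$ and $\Re\langle G_k,S\rangle\le-g_kt(1-t^2/2)$. By Lemma 4.5,

$$m_k(Y(\sigma))\le-g_kt\Big(1-\frac{t^2}2-\frac{C\Phi_kt}{g_k}-\frac{CRt^3}{g_k}-(t/r_k)^{\nu-1}\Big).$$

Lemma 4.3 gives $\Delta_k\le C$. Thus the test in S1 is passed whenever $t\le c\Delta_k$, and $\sigma^cg_k\ge\min\{g_k,\beta c\Delta_k\}$. Since $g_k\ge\Delta_k$, the claim follows from S1. ∎

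**4.3. The Lower Bound.** We first show that the residual cannot drop much near the starting point.

LEMMA 4.7. *Every $Z\in\mathcal L$ satisfies $g_0\big(g_0-\|G(Z)\|_F\big)\le C\|Z-X_0\|_F$.*

*Proof.* Let $S=Z-X_0$. Since $G_0^*X_0=0$,

$$\Re\langle G_0,G(Z)\rangle-g_0^2=\Re\langle G_0,\,H(Z)Z-H_0X_0-S\Lambda(Z)\rangle.$$

We decompose

$$H(Z)Z-H_0X_0=TS+\big[f'(\rho(Z))Z-f'(\rho(X_0))X_0\big]+\big(\tilde v(Z)-\tilde v(X_0)\big)X_0+\tilde v(Z)S.$$

The bracket has norm at most $3\kappa s$, because $y\mapsto f'(|y|^2)y$ is $3\kappa$-Lipschitz on the unit ball. On the support of $X_0$ we have $|\tilde v(Z)-\tilde v(X_0)|\le C\|\delta\rho\|_1\le Cs$. Lemma 4.3 gives $|\tilde v(Z)|\le C\omega$ and $\|\Lambda(Z)\|_2\le C$. Finally, $\|\omega G_0\|_F\le C$ by (4.1) and the localization of $X_0$. Hence $|\Re\langle G_0,G(Z)\rangle-g_0^2|\le Cs$, and the Cauchy-Schwarz inequality completes the proof. ∎

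THEOREM 4.8. *Let Assumptions 2.1 and 4.1 hold. Run steps S1 and S2 of Algorithm 1 with the model $m_k^N$ and arbitrary parameters $\tau_k>0$. If $K$ successful iterations lead from $X_j$ to $X_k$, then*

$$\|X_k-X_j\|_F\le CK^{3/4}\Big(\frac{E(X_j)-E(X_k)}{\ell}\Big)^{1/4}+\frac{CK}{\sqrt\ell}.\tag{4.6}$$

*In particular, at least $c\,g_0^{8/3}\ell^{1/3}$ successful iterations are needed to reach $g_k\le g_0/2$.*

*Proof.* Consider a successful iteration and omit its index. Since the model value is negative, (4.4) gives

$$c\ell s^4+\frac\tau\nu s^\nu\le gs+C\Phi s^2.\tag{4.7}$$

If $\ell g^2\le1$, then $\Phi\le C$ by Lemma 4.4, and (4.7) implies $s\le C/\sqrt\ell$.

If $\ell g^2>1$, put $\bar s=(g/\ell)^{1/3}$. Lemma 4.4 gives $\Phi\le Cg/\bar s$. Dividing (4.7) by $gs$, we obtain

$$c\,(s/\bar s)^3+\frac1\nu(s/r)^{\nu-1}\le1+Cs/\bar s.$$

This implies first $s\le C\bar s$ and then $s\le Cr$. By S2 and Lemma 4.6, the energy decreases by at least

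$$c\,g\min\{\bar s,r\}\ge c\,gs=c\,\ell\bar s^3s\ge c\,\ell s^4.$$

The steps of this second kind therefore satisfy $\sum s^4\le C(E(X_j)-E(X_k))/\ell$. Hölder's inequality and the triangle inequality give (4.6).

If $g_k\le g_0/2$, then $\|X_k-X_0\|_F\ge cg_0^2$ by Lemma 4.7. Since $E(X_0)-E(X_k)\le C$, inequality (4.6) yields $K\ge c\min\{g_0^{8/3}\ell^{1/3},\,g_0^2\ell^{1/2}\}$. The last claim follows because $g_0\le C$. ∎

Inequality (4.6) also limits the region of fast local convergence. Suppose that $X_j$ is at distance $\varrho\ge\ell^{-1/2}$ from the set of minimizers and that $E(X_j)-\min E\le\kappa\varrho^2$. Then halving this distance takes at least $c(\ell\varrho^2)^{1/3}$ iterations. A single step can halve it only if $\varrho=O(\ell^{-1/2})$.

**4.4. Upper Bounds.** We now use the following standard instance of S3, with a fixed $\gamma_0\in(0,1)$:

$$\tau_{k+1}=\gamma_0\tau_k\quad\text{after every very successful iteration}.\tag{4.8}$$

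An *inner step* is a step of the curvilinear search of [12], the subproblem solver used in [11]. It replaces $Z$ by $(I+\frac\sigma2W)^{-1}(I-\frac\sigma2W)Z$, where $W=\nabla m_k(Z)Z^*-Z\nabla m_k(Z)^*$. The Cauchy point is one inner step from $X_k$. The constants below may depend on $\gamma_0$ and $\tau_0$.

THEOREM 4.9. *Let Assumptions 2.1 and 4.1 hold, let $0<\epsilon\le1$, and run Algorithm 1 with (4.8).*

*(i) With the model $m_k^N$, an iterate with $g_k\le\epsilon$ is reached within $C(\ell^{1/3}\epsilon^{-4/3}+\epsilon^{-2})$ iterations.*

*(ii) Suppose that $T_{ij}=0$ for $d_{ij}>\kappa$ and that each $Z_k$ is obtained from $X_k$ by at most $\kappa$ inner steps. With the model $m_k^L$ or $m_k^P$, such an iterate is reached within $C\epsilon^{-2}$ iterations, independently of $\ell$.*

*Both counts include unsuccessful iterations.*

*Proof.* Suppose that $g_k>\epsilon$ for all $k<K$, where $K\ge1$. We first choose $R\ge1$ such that the rows of $X_k$, $Z_k$ and $G_k$ vanish where $d_i>R$, for all $k<K$.

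In case (i), take $R=\ell$. In case (ii), $\nabla m_k(Z)$ is the sum of $H_kZ$, a multiple of $Z-X_k$ and, for $m_k^P$, a matrix of the form $(I-X_kX_k^*)\mathrm{diag}(w)X_k$. The last matrix vanishes in every row in which $X_k$ vanishes. An inner step changes the columns of $Z$ by vectors in the range of $W$, so it enlarges the support radius by at most $\kappa$. We may therefore take $R=CK$.

Put $h=\min\{\epsilon,(\epsilon/R)^{1/3}\}$. For $k<K$ we have $h\le g_k$ and $Rh^3\le g_k$. Lemmas 4.4 and 4.6 give

$$\Phi_k\le Cg_k/h,\qquad-m_k(Z_k)\ge c\,g_k\min\{h,r_k\}.\tag{4.9}$$

We claim that iteration $k$ is very successful if $r_k\le\theta h$, for a small constant $\theta\in(0,1]$. Indeed, $m_k(Z_k)\le0$ and Lemma 4.5 imply

$$\tfrac1\nu(s/r_k)^{\nu-1}\le1+C\theta s/r_k,$$

so $s\le6r_k$ once $C\theta\le\frac16$. Lemma 4.5 then gives

$$E(Z_k)-E(X_k)-m_k(Z_k)\le C\Phi_ks^2+CRs^4\le C\theta g_kr_k.$$

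By (4.9), the right-hand side is less than $-(1-\eta_2)m_k(Z_k)$ when $\theta$ is small. This proves the claim.

Equivalently, iteration $k$ is very successful whenever $\tau_k\ge\bar\tau_k:=g_k/(\theta h)^{\nu-1}$. Hence

$$\tau_{k+1}\le\max\{\tau_k,\gamma_2\bar\tau_k\}.\tag{4.10}$$

Call a successful iteration *productive* if $\tau_k\le\gamma_2\bar\tau_k$, and *overdamped* otherwise. By (4.9), a productive iteration lowers the energy by at least $cg_kh$. Lemma 4.3 therefore gives

$$\sum_{k\text{ productive}}\frac{g_k}\epsilon\le\frac C{\epsilon h}.\tag{4.11}$$

Consider a maximal block $j+1,\dots,j+J$ of overdamped iterations, with $j\ge0$. Iteration $j$ cannot be unsuccessful, for then $\tau_{j+1}\le\gamma_2\tau_j<\gamma_2\bar\tau_j=\gamma_2\bar\tau_{j+1}$. It is thus productive. By (4.8) and (4.10),

$$\gamma_2\bar\tau_{j+J}<\tau_{j+J}=\gamma_0^{J-1}\tau_{j+1}\le\gamma_0^{J-1}\gamma_2\bar\tau_j.$$

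It follows that $\gamma_0^{1-J}\le g_j/\epsilon$, and so $J\le Cg_j/\epsilon$. A block starting at iteration $0$ has length at most $C$, because $\bar\tau_k\ge1$. By (4.11), the number $K_s$ of successful iterations is at most $C/(\epsilon h)$.

We count the $K_u$ unsuccessful iterations by the argument of [2]. Since $g_k\le C\Phi_k\le CR$ and $1/h\le R/\epsilon$, inequality (4.10) gives

$$\tau_0\,\gamma_0^{K_s}\gamma_1^{K_u}\le\tau_K\le C(R/\epsilon)^3.$$

Thus $K_u\le C(K_s+1+\log(R/\epsilon))\le C/(\epsilon h)$. Altogether,

$$K\le C\big(R^{1/3}\epsilon^{-4/3}+\epsilon^{-2}\big).$$

Taking $R=\ell$ proves (i). Taking $R=CK$ and solving for $K$ proves (ii). ∎

COROLLARY 4.10. *Fix $\epsilon\in(0,1]$, and let $\ell\to\infty$ along any family of problems that satisfy Assumptions 2.1 and 4.1 with the same $\kappa$ and have $g_0\ge2\epsilon$. Algorithm 1 with (4.8) and the exact Hessian takes $\Theta(\ell^{1/3})$ iterations to reach $g_k\le\epsilon$. Under the additional hypotheses of Theorem 4.9(ii), it takes $O(1)$ iterations with $m_k^L$ or $m_k^P$.*

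*Proof.* Combine Theorems 4.8 and 4.9. ∎

## 5. Conclusions

The convergence theory of [11] cannot be strengthened to an iteration bound for the exact-Hessian method that is uniform in the size of the cell. For slabs with a localized starting point, the optimal dependence on the cell length is $\ell^{1/3}$. Neither a better parameter rule nor an exact subproblem solver improves it. The obstruction is the net charge of the linearized density. For finite-range Hamiltonians and a bounded number of inner steps, one projection in the Hessian term removes the dependence on $\ell$ and keeps the model accurate to second order.

Our bounds are asymptotic, and we have not studied numerically at which cell sizes they become visible. The lower bounds do not cover bulk crystals without vacuum or methods whose model is posed on the tangent space. Two questions remain open. The first is whether Algorithm 1 obeys (3.2) for a growing number of electrons without the hypothesis that all potentials stay bounded. The second is whether the projected model converges superlinearly with constants independent of $\ell$.
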